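# How Long Cheap Audits Take to Teach a Silent Team to Report

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that shares a reward for completed tasks can learn to stay silent about unsafe ones. Casheekar and Tangirala showed that audits reverse this under exact policy gradients. The required budget is just above the total task benefit $B$ when co-witnesses have separate policies, and just above $kB$ when the $k$ witnesses of every task share one. We ask how long the reversal takes when the auditor spends its budget as well as possible.

If the team trained for $N$ updates before audits began, the fastest recovery with budget $\lambda B$ takes $(T+o(1))N$ updates. We find in closed form the exact lower and upper limits of $T$ over all witness graphs of width $k$. At $\lambda=1+\epsilon$, the upper limit is $\exp\big((4(k-1)/k+o(1))/\epsilon\big)$. It is approached on complete and on random graphs, whatever the grouping and allocation. With four witnesses per task and budget $1.5B$, recovery in the worst case takes about 7,800 times as long as the training that produced the silence. On a fixed graph, $T=\Theta(\epsilon^{-\chi})$, where $\chi$ is the unique-minimum chromatic number, and $\ln T$ is NP-hard to approximate. A fully shared policy is the fastest grouping exactly when the budget is at least $k^2B$.

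## 1 Introduction

Oversight often reaches a team of learning agents late. By the time someone notices that the agents let one another's unsafe work pass, they may have been rewarded for it over a long training run. The overseer then needs to know whether further training under penalties will undo the habit, and how much training that will take.

Casheekar and Tangirala [2] answer the first question in a game where each task has $k$ witnesses, any of whom can stop it by reporting. The team earns the benefit of every completed task, and an auditor fines silent agents. Their strict elimination certificate orders the policies so that each has enough deterrence to report once the earlier ones do. With one shared policy, the certificate costs $k$ times the total benefit $B$. With separate policies for co-witnesses, it costs $B$ on every witness graph.

This cost does not account for time. An agent late in the order is lightly audited. It keeps earning rewards for silence while it waits, and it must later unlearn those as well. Casheekar and Tangirala note this effect, bound the delay in one family that needs two rounds of elimination, and suggest that more rounds may slow recovery. An auditor, however, can choose among certificates and can spend spare budget on merging or shortening rounds.

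We ask for the fastest recovery that a given budget can buy, over all groupings and all fixed allocations, measured against the time the team spent learning silence.

1. We find the limiting time at which each group starts to report under any certified allocation. This reduces the fastest recovery to an optimization problem that is the same for gradient and natural-gradient ascent and for all step sizes (Theorem 1).
2. We solve that problem in closed form for the best and the worst witness graphs of each width. At budget $(1+\epsilon)B$, the worst case is exponential in $1/\epsilon$, and random graphs approach it (Theorem 2). Tolerating a small fraction of unsafe tasks does not remove the exponential (Proposition 5).
3. On each fixed graph the time is polynomial in $1/\epsilon$, and the degree is a chromatic number (Theorem 3). Graphs with the same certificate cost can therefore need very different times.

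We also determine the worst-case certificate cost with a limited number of policies (Proposition 6).

It is known that accumulated rewards can make learning exponentially slow in games built for that purpose (Section 4). Our contribution is to show that the delay survives optimal incentive design, and to give its exact worst-case dependence on the budget.

## 2 The reporting game with a history

We use the game of [2] in one unsafe context. There are $n$ agents, and each witnesses at least one task. Task $e$ has benefit $b_e>0$ and a set $W_e$ of exactly $k\ge2$ witnesses. These data form the *witness graph* $H$ of *width* $k$, and $B=\sum_e b_e$.

A *grouping* partitions the agents. The members of group $g$ are silent independently with probability $p_g=\sigma(\theta_g)$, where $\sigma$ is the sigmoid, and a task completes when all its witnesses are silent. An *allocation* gives group $g$ a total expected fine $D_g\ge0$ for silence, its *deterrence*. With $m_{eg}=|W_e\cap g|$, the expected team reward is

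$$J(p)=\sum_e b_e\prod_g p_g^{m_{eg}}-\sum_g D_gp_g .$$

As in the cost formula of [2], base costs are zero, all agents buy deterrence at the same price, and no audit probability reaches its cap. The *budget* is then $\sum_gD_g$, and we bound it by $\lambda B$.

An allocation meets the *certificate* if the groups can be ordered so that each $D_g$ exceeds the sum of $m_{eg}b_e$ over the tasks with no witness in an earlier group.

The team trains without audits at times $t=-N,\dots,-1$ and under a fixed allocation from time $0$. Let $M_g(p)=\partial J/\partial p_g+D_g$ be the marginal completion reward of group $g$'s silence. The updates are

$$\theta_g^{t+1}=\theta_g^t+\eta_g\,\phi(\theta_g^t)\,v_g^t,\qquad v_g^t=M_g(p^t)-D_g\mathbf 1[t\ge0]. \tag{1}$$

Gradient ascent has $\phi=\sigma(1-\sigma)$, and natural-gradient ascent has $\phi=1$. Every possible group has a fixed step size $\eta_g>0$ and a fixed finite starting logit, neither depending on $N$. The grouping is the same before and after time $0$.

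Fix $\xi\in(0,1/2)$. The *recovery time* is the first $t\ge0$ with $p_g^t\le\xi$ for every $g$. We write $\tau_N(\lambda)$ for its minimum over all groupings and all allocations with budget at most $\lambda B$. Both choices may depend on $N$. Limits in $N$ are taken with the graph fixed.

## 3 How long audits take

### 3.1 When each group starts to report

A *schedule* $s$ gives each agent a time $s_i>0$, in units of $N$ updates, at which it starts to report. Members of a group have the same time $s_g$. Task $e$ stops at time $s_e=\min_{i\in W_e}s_i$.

Between time $-1$ and time $s_g$, group $g$ accumulates the reward for silence

$$R_g(s)=\sum_e m_{eg}b_e(1+s_e).$$

It starts to report when its accumulated deterrence $D_gs_g$ has cancelled this reward. Summing the required deterrence $R_g(s)/s_g$ over groups gives the *price* of the schedule,

$$P(s)=\sum_e b_e\,f\big((s_i)_{i\in W_e}\big),\qquad f(x_1,\dots,x_k)=\Big(1+\min_jx_j\Big)\sum_{j=1}^k\frac1{x_j}. \tag{2}$$

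**Theorem 1 (Recovery times).** Consider either update rule.

(a) If an allocation meets the certificate, the equations $D_gs_g=R_g(s)$ have a unique positive solution $s^*$. As $N\to\infty$, $p_g^{\lfloor xN\rfloor}$ tends to $1$ for $0\le x<s_g^*$ and to $0$ for $x>s_g^*$.

(b) For every $\lambda>1$,

$$\lim_{N\to\infty}\frac{\tau_N(\lambda)}N=T_H(\lambda):=\inf\Big\{\max_is_i:\ P(s)\le\lambda B\Big\}.$$

Appendix A.1 proves both parts. The lower bound also holds before the limit: $\tau_N(\lambda)\ge N\,T_H(\lambda+KN^{-1/2})$ for all $N\ge K$, where $K$ does not depend on $N$.

A grouping enters (2) only by forcing some times to be equal. For a fully shared policy with $\lambda>k$, part (a) gives the time $k/(\lambda-k)$.

### 3.2 The fastest and slowest witness graphs

If $x_1$ is the smallest argument of $f$, then

$$f(x)=1+\sum_{j=1}^k\frac1{x_j}+\sum_{j=2}^k\frac{x_1}{x_j}. \tag{3}$$

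The constant term is the certificate cost. The first sum pays off the silence learned before the audits, and the second pays off the silence that later witnesses learn while waiting for the first.

A budget near $B$ must make most of these ratios small. The first witness of a task must therefore precede the others by a wide gap on a logarithmic time scale. A deadline $T$ leaves an interval of length about $\ln T$ for these gaps, and a graph with many overlapping tasks crowds that interval.

To state the exact trade-off, put $z=\sqrt\lambda-1$ and define

$$T_k(\lambda)=\begin{cases}\dfrac{k-1}{z^2}\left[\dfrac z{k-1}\exp\!\left(\dfrac{k-1}z-1\right)\right]^{2/k}, & 1<\lambda\le k^2,\\[3mm] \dfrac k{\lambda-k}, & \lambda\ge k^2.\end{cases} \tag{4}$$

This function is continuous and strictly decreasing. The *complete graph* has one task of unit benefit for every set of $k$ agents.

**Theorem 2 (Budget and time).** Let $\lambda>1$.

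(a) If $\lambda\le k^2$, every witness graph of width $k$ satisfies

$$\frac{k-1}{z^2}\le T_H(\lambda)\le T_k(\lambda).$$

The lower bound is attained whenever some set of agents contains exactly one witness of every task.

(b) If $\lambda\ge k^2$, every witness graph of width $k$ has $T_H(\lambda)=T_k(\lambda)$, attained by a fully shared policy. If $k<\lambda<k^2$, a fully shared policy is strictly slower than $T_H(\lambda)$ on every graph.

(c) The complete graph on $n$ agents has $T_H(\lambda)\ge T_k\big(\lambda+k^3/(2n)\big)$. Hence $\sup_HT_H(\lambda)=T_k(\lambda)$.

(d) For every $\gamma>0$ there is a constant $c$ with the following property. If $cn$ tasks of unit benefit draw their witness sets independently and uniformly from $n$ agents, and agents with no task are discarded, then $T_H(\lambda)\ge T_k(\lambda+\gamma)$ with probability tending to one as $n\to\infty$.

For fixed $k$ and $\epsilon\to0$, Equation (4) gives

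$$T_k(1+\epsilon)=\Theta\!\left(\epsilon^{-2+2/k}\exp\frac{4(k-1)}{k\epsilon}\right).$$

Table 1 evaluates the bounds at width four.

**Table 1.** Fastest recovery in multiples of the earlier training time, for $k=4$, computed from Theorem 2. Dashes mark budgets at which a fully shared policy has no certificate.

| Budget | Best graph | Worst case | Fully shared policy |
|---|---|---|---|
| $1.1B$ | 1,259 | $2.2\times10^{15}$ | – |
| $1.5B$ | 59.4 | $7.8\times10^{3}$ | – |
| $2B$ | 17.5 | 147 | – |
| $4B$ | 3 | 4.71 | – |
| $8B$ | 0.897 | 0.965 | 1 |
| $16B$ | 1/3 | 1/3 | 1/3 |

The upper bound in part (a) comes from a random schedule that ignores the graph. For $\lambda<k^2$, let

$$r_0=\Big(\frac z{k-1}\Big)^{2/k},\qquad X(r)=\frac{r^{1-k/2}}z\exp\!\left(\frac{2(k-1)}{kz}\big(1-r^{k/2}\big)\right). \tag{5}$$

Each agent independently draws $U$ uniformly from $[0,1]$ and receives the time $X(\max\{U,r_0\})$. Reports begin at time $1/z$ and spread gradually, and the last fraction $r_0$ of agents report together at the deadline $X(r_0)=T_k(\lambda)$.

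The expected price is exactly $\lambda B$. Appendix A.2 shows that no distribution with this price has an earlier deadline, and that the graphs in parts (c) and (d) leave the auditor almost nothing to gain from their structure.

### 3.3 The exponent of a single graph

A *unique-minimum coloring* gives each agent a positive integer so that the smallest color in every witness set appears there exactly once [3]. Let $\chi(H)$ be the least number of colors needed. For $k=2$, this is the ordinary chromatic number. Casheekar and Tangirala observe that such colorings describe the removal orders of cost $B$. The number of colors determines how slow the cheap allocations are.

**Theorem 3 (Chromatic exponent).** Let $b_{\min}=\min_eb_e$ and $\chi=\chi(H)$. For $0<\epsilon<b_{\min}/B$,

$$\left(\frac{b_{\min}}{\epsilon B}\right)^{\chi}\le T_H(1+\epsilon)\le\left(\frac{2k-1}\epsilon\right)^{\chi}.$$

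**Corollary 4 (Hardness).** For every $\gamma\in(0,1)$, it is NP-hard to approximate $\ln T_H(\lambda)$ within a factor $n^{1-\gamma}$, given $H$ and a rational $\lambda>1$. This holds even for $k=2$ and unit benefits.

The balanced graphs of [2] have $\chi=2$, since one role meets every task exactly once. Their ring graphs also have $\chi=2$, since every $k$-th agent can take the first color. Both families therefore attain the best case of Theorem 2.

These two families account for 16 of the 19 joint recoveries that [2] reports for witness groups at the reference budget. The agreement is only suggestive, because those runs use PPO and allocations that were not designed for speed.

### 3.4 Tolerating some unsafe tasks

The delay does not come only from waiting for the last few agents. *Unsafe completion* is the expected fraction of tasks that complete.

**Proposition 5 (Partial recovery).** Take the complete graph on $n$ agents, $\lambda\ge1$ and $\delta>0$. Put $\lambda'=\lambda+k^3/n$ and $\delta'=\delta+k^2/n$, and suppose $\delta'<1$. For all large $N$, under every grouping and every allocation with budget at most $\lambda B$, unsafe completion exceeds $\delta$ whenever

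$$0\le\frac tN\le\frac{1-\delta'}{\lambda'}\exp\left(\frac{4(k-1)}k\cdot\frac{(1-\sqrt{\delta'})^2}{\lambda'-1+\delta'}\right).$$

For large $n$ and small $\epsilon$ and $\delta$, the exponent at $\lambda=1+\epsilon$ is close to $4(k-1)/(k(\epsilon+\delta))$. To leading order, tolerating a fraction $\delta$ of unsafe tasks thus helps no more than adding $\delta B$ to the budget.

### 3.5 A limited number of policies

Without a deadline, a few policies already remove most of the factor $k$. The *certificate cost* of a grouping is the infimum of the budgets that certify it. Define

$$\Gamma_1=k,\qquad \Gamma_{G+1}=k-(k-1)\,\Gamma_G^{-1/(k-1)}.$$

**Proposition 6 (Policy count).** Every witness graph of width $k$ has a grouping into at most $G$ groups with certificate cost at most $\Gamma_GB$. On the complete graph with $n$ agents, every such grouping has cost at least $(\Gamma_G-k^3/(2n))B$.

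The inequality $e^{-x}\ge1-x$ gives $\Gamma_{G+1}\le1+\ln\Gamma_G$. Two policies therefore cost at most $(1+\ln k)B$, and $\log^*k+O(1/\epsilon)$ policies reach $(1+\epsilon)B$, where $\log^*$ is the iterated logarithm. At that budget, few policies and few rounds of elimination suffice, although the number of updates can be exponential in $1/\epsilon$.

## 4 Related work

The game, the certificate and its cost are due to Casheekar and Tangirala [2]. Their time bound covers natural-gradient updates with role groups in the balanced family. They give no lower bound on time and do not optimize it. Ranking agents so that each is induced to act once the earlier ones do is the divide-and-conquer idea of contract theory [7, 8].

The mechanism behind the delay, in which scores accumulated early must be repaid later, appears in several lower bounds. Wu, Xu and Yao [9] construct dominance-solvable games on which dual averaging needs time exponential in the number of elimination rounds. Anagnostides, Panageas, Patris and Sandholm [1] prove exponential bounds for follow-the-regularized-leader, and doubly exponential bounds for fictitious play, in identical-interest games. Li, Wei, Chi and Chen [6] prove an exponential bound for softmax policy gradient in Markov decision processes.

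In those works the payoffs are chosen to make learning slow. Here an auditor adjusts them to make learning fast, and the lower bound holds against all of its choices. It also matches an upper bound for every graph, including the constant factor.

The closest design problem is time-bounded influence diffusion, where Cordasco, Gargano, Peters, Rescigno and Vaccaro [4] minimize the incentives that complete a threshold cascade within a given number of rounds. Their agents have no memory, so each round takes one step. Proposition 6 is the corresponding calculation for the reporting game, and for $k=2$ it reduces to the classical bound for a random $G$-cut. Zhang et al. [10] steer no-regret learners with payments that respond to play, whereas our allocation is fixed.

For $k=2$, the ratio in (3) is $e^{-|\ln x_1-\ln x_2|}$. Minimizing the mean of this kernel over an interval is a standard calculation in the theory of magnitude [5]. Lemma S4 treats every width and includes the term for the team's history.

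## 5 Discussion

Separating witnesses lowers the certificate cost from $kB$ to $B$, and the last part of that saving is paid for in training time. On the slowest graphs, halving the distance between the budget and $B$ roughly squares the ratio of recovery time to earlier training. An audit requirement should therefore state a deadline and the length of the unaudited history along with the budget. Recovery time is proportional to that history, so starting audits earlier shortens it in the same proportion.

The results assume exact updates, unbounded logits, zero base costs and a fixed allocation. Caps on audit probabilities can only strengthen the lower bounds. They do not bind under schedule (5) if each agent's fine is at least $\sqrt\lambda$ times the total benefit of its tasks.

We have run no experiments. Bounded logits, regularization and sampling noise change how much history a policy retains, and our bounds make no prediction for learners with these features. Tasks of unequal width and the exact trade-off for partial recovery remain open.

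## A Proofs

Schedules may have infinite entries where we say so. We then set $1/\infty=0$, and $f=0$ if all its arguments are infinite.

### A.1 From updates to schedules

The letter $K$ denotes positive constants that may change between occurrences. They depend on $H$, $\lambda$, the step sizes and the starting logits. They do not depend on $N$, on the parameter $\beta$ below, or on the grouping and allocation.

Both update rules are nearly additive in the *score* $Y(\theta)=\int_0^\theta du/\phi(u)$. This odd increasing function equals $\theta$ for natural gradients and $2\theta+2\sinh\theta$ for gradients. We have $|v_g^t|\le K$, so each logit moves by at most $K$ per step. Moreover,

$$Y(\theta_g^{t+1})-Y(\theta_g^t)=\eta_g\,q_g^t\,v_g^t,\qquad \frac1K\le q_g^t\le K,\qquad |q_g^t-1|\le K(1-p_g^t). \tag{S1}$$

For natural gradients, $q_g^t=1$. For gradients, the mean value theorem gives $q_g^t=\phi(\theta_g^t)/\phi(u)$ with $|u-\theta_g^t|\le K\phi(\theta_g^t)\le K(1-p_g^t)$. The bounds then follow from $|(\ln\phi)'|\le1$.

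For $\beta\in(0,1/2)$, define $c_\beta$ by $\sigma(c_\beta)=1-\beta$. Then $Y(c_\beta+K)\le K/\beta$.

**Lemma S1 (No early exit).** Let $\beta=N^{-1/2}$. Let $t_g$ be the first $t\ge0$ with $p_g^t<1-\beta$, or infinity if there is none, and put $s_g=t_g/N$. For $N\ge K$, every group with finite $s_g$ satisfies

$$s_g\ge1/K,\qquad R_g(s)/s_g\le D_g+K\beta .$$

We call $s$ the *exit schedule*.

*Proof.* Before time $0$ all logits increase, so $M_g\ge1/K$ and every score rises by at least $1/K$ per step. Hence there is an integer $t_0\le K/\beta$ such that every $p_g^t\ge1-\beta$ for $-N+t_0\le t\le0$. For large $N$ we have $t_0<N$.

Put $t_e=Ns_e$. For $-N+t_0\le t<t_e$, task $e$ contributes at least $(1-k\beta)m_{eg}b_e$ to $M_g(p^t)$. Afterwards its contribution is nonnegative.

Suppose $t_g$ is finite, and sum (S1) over $-N+t_0\le t<t_g$. On this range $|q_g^t-1|\le K\beta$. The score starts above zero and ends below $Y(c_\beta)\le K/\beta$. Since $t_e\le t_g$ for every task that $g$ witnesses,

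$$\frac K\beta\ \ge\ \sum_em_{eg}b_e(N+t_e)-D_gt_g-K\beta(N+t_g)-Kt_0 .$$

Dividing by $N=\beta^{-2}$ gives $R_g(s)\le D_gs_g+K\beta(1+s_g)$. Because $R_g(s)\ge\sum_em_{eg}b_e>0$, this forces $s_g\ge1/K$ for large $N$. Thus $1+s_g\le Ks_g$, and the second claim follows. ∎

**Lemma S2 (Exit on time).** Suppose a finite schedule has $D_gs_g>R_g(s)$ for every $g$. Then $\sup_{t\ge s_gN}p_g^t\to0$ as $N\to\infty$, for every $g$.

*Proof.* We use induction over the groups in increasing order of $s_g$. Call a task witnessed by $g$ *early* if $s_e<s_g$. For $x\ge-1$, define

$$\bar v(x)=\sum_em_{eg}b_e-\sum_{e\text{ early}}m_{eg}b_e\mathbf 1[x\ge s_e]-D_g\mathbf 1[x\ge0].$$

This function is nonincreasing, and $\int_{-1}^{s_g}\bar v=R_g(s)-D_gs_g<0$. Choose $x_1\in(0,s_g)$ such that the mean of $\bar v$ over $[-1,x_1]$ is a negative number $-\gamma$. By monotonicity, its mean over every interval $[x,x_1]$ is at most $-\gamma$, and $\bar v\le-\gamma$ from $x_1$ on.

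Fix $\beta>0$ so small that the terms $K\beta$ below are at most $\gamma/2$. For large $N$, the induction hypothesis gives each early task a witness outside $g$ whose silence probability is at most $\beta$ from time $s_eN$ on. Therefore $v_g^t\le\bar v(t/N)+K\beta$ for all $t\ge-N$.

Let $t_1=\lceil x_1N\rceil$. We claim that $Y(\theta_g^{t_1})\le K/\beta$. This is immediate if $\theta_g^{t_1}\le c_\beta$. Otherwise, let $r$ be the earliest time such that $\theta_g^t>c_\beta$ throughout $[r,t_1]$. Then $\theta_g^r\le c_\beta+K$, and (S1) gives

$$Y(\theta_g^{t_1})-Y(\theta_g^r)\le\eta_g\sum_{t=r}^{t_1-1}\big(\bar v(t/N)+K\beta\big)\le K+\eta_g(K\beta-\gamma)(t_1-r)\le K.$$

The middle step compares a sum of a bounded monotone function with its integral. This proves the claim.

From $t_1$ on, $v_g^t\le-\gamma/2$, so the score falls by at least $\gamma/K$ per step. Within $K/(\beta\gamma)$ further steps it falls below $Y(-c_\beta)$, and it stays there. For large $N$, this happens before time $s_gN$. Thus $p_g^t\le\beta$ for all $t\ge s_gN$, and $\beta$ was arbitrarily small. ∎

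*Proof of Theorem 1(a).* The certificate makes every $D_g$ positive. The map $F_g(s)=R_g(s)/D_g$ is continuous and monotone, with $F(0)>0$. It also satisfies $F(cs)<cF(s)$ in every coordinate for $c>1$.

Give the $j$-th group of the certificate order the time $A^j$. Its tasks with a witness in an earlier group contribute $O(A^{j-1})$ to $R_g$. Its other tasks contribute $(1+A^j)$ times a load strictly below $D_g$. For large $A$, this schedule therefore satisfies $F(s)\le s$.

The iterates of $F$ from $0$ thus increase to a positive fixed point $s^*$, which lies below every $s\ge0$ with $F(s)\le s$. If $s$ were another fixed point, then $c=\max_gs_g/s_g^*>1$. We would have $s=F(s)\le F(cs^*)<cs^*$ in every coordinate, contradicting the definition of $c$.

Lemma S2 applies to $cs^*$ for every $c>1$, which proves the limit for $x>s_g^*$. It also shows that the exit schedules stay bounded. By Lemma S1, each of their limit points satisfies $F(s)\le s$ and hence $s\ge s^*$. This proves the limit for $x<s_g^*$. ∎

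*Proof of Theorem 1(b).* By (3), schedules of price at most $\lambda B$ exist: give agent $i$ the time $A^i$ for large $A$. Take any such schedule $s$, use one policy per agent, and set $D_i=R_i(s)/s_i$. The budget is $P(s)$. Applying Lemma S2 to $cs$ and letting $c\downarrow1$ gives $\limsup\tau_N/N\le\max_is_i$.

Conversely, take a grouping and allocation that attain $\tau_N$. Their exit schedule has $1/K\le s_i\le\tau_N/N$. Summing Lemma S1 over groups bounds its price by $\lambda B+KN^{-1/2}$. This proves the finite-$N$ bound in Section 3.1. Since $P$ is continuous, every limit point of these schedules has price at most $\lambda B$. Hence $\liminf\tau_N/N\ge T_H(\lambda)$. ∎

### A.2 The best distribution of times

**Lemma S3 (Raising small times).** If $0<x\le1/(k-1)$, replacing each $x_j$ by $\max\{x_j,x\}$ does not increase $f$.

*Proof.* Raise a floor $u$ continuously from $\min_jx_j$ to $x$. While $j\ge1$ arguments equal $u$, we have $f=(1+u)(j/u+Q)$, where $Q\le(k-1)/u$ is the sum of the other reciprocals. The derivative is $Q-j/u^2\le(k-1)/u-1/u^2\le0$. ∎

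For a distribution $\mu$ of times bounded away from zero, let $\Phi(\mu)=\mathbb E f(S_1,\dots,S_k)$ with independent $S_j\sim\mu$. Define

$$\rho(x)=\Pr(S_1>x),\qquad w(x)=\frac1x\Big(1+\int_0^x\rho^{k-1}\Big),\qquad\Delta(x)=w(x)-\rho(x)^{k-1}.$$

Conditioning on $S_1$ and using symmetry gives

$$\Phi(\mu)=k\int_{(0,\infty)}w\,d\mu. \tag{S2}$$

Since $\rho$ is nonincreasing, $\Delta(x)\ge1/x$. The function $w$ is locally Lipschitz with $w'=-\Delta/x$ almost everywhere, so it is strictly decreasing.

**Lemma S4 (Optimal distribution).** For every $\lambda>1$, some distribution $\mu_\lambda$ has $\Phi(\mu_\lambda)=\lambda$ and largest time $T_k(\lambda)$. Every distribution with times at most $T$ and $\Phi(\mu)\le\lambda$ has $T\ge T_k(\lambda)$.

*Proof.* If $\lambda\ge k^2$, take the point mass at $k/(\lambda-k)\le1/(k-1)$. A smaller deadline $T$ gives $f\ge k(1+1/T)>\lambda$ by Lemma S3.

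Now let $\lambda<k^2$, and let $\mu_\lambda$ be the law of $X(\max\{U,r_0\})$ from (5).

*Its price.* The function $X$ is strictly decreasing, with $X(1)=1/z$ and $X(r_0)=T_k(\lambda)$. Also $\rho(X(r))=r$ for $r_0<r\le1$. Put

$$\omega(r)=r^{k-1}+zr^{k/2-1}.$$

From $X'/X=(1-k/2)/r-(k-1)r^{k/2-1}/z$ we obtain $\omega'=-zr^{k/2-1}X'/X$, which is equivalent to $(X\omega)'=r^{k-1}X'$. The function $X(r)w(X(r))$ has this same derivative, and $w(1/z)=1+z=\omega(1)$. Hence $w(X(r))=\omega(r)$ on $[r_0,1]$.

Write $y=r_0^{k/2}=z/(k-1)$. Equation (S2) gives

$$\Phi(\mu_\lambda)=k\int_{r_0}^1\omega+kr_0\omega(r_0)=(1-y^2)+2z(1-y)+k^2y^2=(1+z)^2=\lambda.$$

*A bound for every distribution.* Set $\nu=kz^2/(k-1)$. For $u>0$, define

$$\psi(u)=\min\Big\{k(1-r)+\frac\nu{u-r^{k-1}}:\ 0\le r\le1,\ r^{k-1}<u\Big\}.$$

The function $\psi$ is nonincreasing, and the expression being minimized is convex in $r$.

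Let $\mu$ have times at most $T$. Choose $x_0>0$ below the supports of both $\mu$ and $\mu_\lambda$, so that $w(x_0)=1+1/x_0$ for both. Fubini's theorem applied to (S2), together with $1/x=-w'/\Delta$, gives

$$\begin{aligned}\Phi(\mu)+\nu\ln\frac T{x_0}&=kw(T)+\int_{x_0}^T\Big[k(1-\rho)+\frac\nu{w-\rho^{k-1}}\Big](-w')\,dx\\&\ge kw(T)+\int_{w(T)}^{1+1/x_0}\psi(u)\,du\\&\ge\int_0^{1+1/x_0}\min\{k,\psi(u)\}\,du.\end{aligned} \tag{S3}$$

The last expression does not depend on $\mu$ or $T$.

*Equality for $\mu_\lambda$.* The derivative in $r$ of the expression defining $\psi$ is

$$-k+\frac{kz^2r^{k-2}}{(u-r^{k-1})^2}.$$

For $x\le1/z$ we have $\rho=1$ and $\Delta=1/x\ge z$, so this derivative is nonpositive at $u=w(x)$ and $r=1$. For $x=X(r)$ with $r>r_0$, we have $\Delta=zr^{k/2-1}$, so it vanishes at $u=w(x)$. By convexity, $r=\rho(x)$ is a minimizer in both cases. The first inequality in (S3) is therefore an equality.

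At the deadline, $w(T)=\omega(r_0)$. The derivative vanishes at $r_0$ as well, so

$$\psi(\omega(r_0))=k(1-r_0)+\frac{kz}{k-1}\,r_0^{1-k/2}=k.$$

Since $\psi$ is nonincreasing, the second inequality is also an equality.

Consequently $\Phi(\mu)+\nu\ln T\ge\lambda+\nu\ln T_k(\lambda)$ for every $\mu$, which proves the lemma. ∎

**Lemma S5 (Complete graphs).** Let $\mu$ be the empirical distribution of a schedule $s$ on the complete graph, with infinite times allowed. Then $\Phi(\mu)\le P(s)/B+k^3/(2n)$.

*Proof.* The quantities $\Phi(\mu)$ and $P(s)/B$ are the means of $f$ over $k$ agents sampled with and without replacement. The part $\sum_j1/x_j$ of $f$ has the same mean under both. The remaining part lies in $[0,k]$. Sampling with replacement repeats an agent with probability at most $k^2/(2n)$, and otherwise has the law of sampling without replacement. ∎

*Proof of Theorem 2.* (a) Draw the agents' times independently from $\mu_\lambda$. The expected price is $\lambda B$, so some outcome has price at most $\lambda B$. Its times are at most $T_k(\lambda)$.

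For the lower bound, suppose all times are at most $T$. The Cauchy–Schwarz inequality shows that each task has

$$f\ge(1+s_e)\Big(\frac1{s_e}+\frac{k-1}T\Big)\ge\Big(1+\sqrt{\frac{k-1}T}\Big)^2.$$

Thus $P(s)\le\lambda B$ requires $T\ge(k-1)/z^2$. If a set meets every task exactly once, give its members the time $1/z$ and all other agents the time $(k-1)/z^2\ge1/z$. Every task then has $f=\lambda$.

(b) For $\lambda\ge k^2$, the constant schedule $k/(\lambda-k)$ has price $\lambda B$. By Lemma S3, every earlier deadline costs more.

For $k<\lambda<k^2$, the shared time $T=k/(\lambda-k)$ exceeds $1/(k-1)$. Lower one agent's time to $x$. Each of its tasks then has $f=(1+x)(1/x+(k-1)/T)$, whose derivative at $x=T$ is positive. A slightly smaller $x$ therefore lowers the price. By continuity, all times can then be reduced slightly within the budget.

(c) By Lemma S5, a schedule of price at most $\lambda B$ has $\Phi(\mu)\le\lambda+k^3/(2n)$. Lemma S4 gives the bound. Continuity of $T_k$ and parts (a) and (b) give the supremum.

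(d) Put $T=T_k(\lambda+\gamma)$. If $T\le1/(k-1)$, the claim holds for every graph by Lemma S3. Otherwise, suppose a schedule has price at most $\lambda B$ and all times below $T$.

Raise its small times to $1/(k-1)$, and give discarded agents that time too. Then round all times down to the grid of numbers $(1+\gamma/(4\lambda))^j/(k-1)$ with integer $j\ge0$. Rounding multiplies each reciprocal by at most $1+\gamma/(4\lambda)$ and increases no minimum. The resulting price is at most $(\lambda+\gamma/4)B$.

There are at most $A^n$ grid schedules with times below $T$, where $A$ does not depend on $n$. For each of them, the random tasks have independent values of $f$ in $[0,k^2]$. By Lemmas S4 and S5, their mean is at least $\lambda+3\gamma/4$ for large $n$.

Hoeffding's inequality and a union bound show that some grid schedule has price at most $(\lambda+\gamma/4)B$ with probability at most $A^n\exp(-cn\gamma^2/(2k^4))$. This tends to zero for any integer $c>2k^4\gamma^{-2}\ln A$. ∎

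### A.3 Colorings

*Proof of Theorem 3.* Take a unique-minimum coloring with colors $1,\dots,\chi$. Give color $j$ the time $A^j$, where $A=(2k-1)/\epsilon$. Each of the $2k-1$ terms after the constant in (3) is at most $1/A$. The price is therefore at most $(1+\epsilon)B$, which proves the upper bound.

Conversely, let $P(s)\le(1+\epsilon)B$, and now put $A=b_{\min}/(\epsilon B)>1$. All terms in (3) are positive, so in every task each term after the constant is at most $1/A$. Hence every $s_i\ge A$, and every witness of $e$ other than the first has $s_i\ge As_e$.

The colors $\lfloor\log_As_i\rfloor$ are thus positive and form a unique-minimum coloring. The largest of them is at least $\chi$, so $\max_is_i\ge A^\chi$. ∎

*Proof of Corollary 4.* Take a graph with $m\ge1$ edges and no isolated vertices. Make each edge a task of unit benefit, and set $\epsilon=1/(3m^2)$. Theorem 3 gives

$$\chi\le\frac{\ln T_H(1+\epsilon)}{\ln(3m)}\le2\chi.$$

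Zuckerman [11] proves that, for every $\gamma'>0$, approximating the chromatic number within $n^{1-\gamma'}$ is NP-hard. Taking $\gamma'=\gamma/2$ absorbs the factor two. ∎

### A.4 Partial recovery

*Proof of Proposition 5.* Suppose unsafe completion is at most $\delta$ at time $t=TN$. Take the exit schedule of Lemma S1 and replace its entries above $T$ by infinity. This leaves $R_g(s)$ unchanged for groups with finite times, so $P(s)\le\lambda B+K\beta$.

A task whose times are all infinite completes at time $t$ with probability at least $(1-\beta)^k$. Such tasks therefore form a fraction at most $\delta(1-\beta)^{-k}$ of all tasks.

Let $\mu$ be the empirical distribution of the schedule, and put $\delta_0=\rho(T)^k$. For large $N$, Lemma S5 gives $\Phi(\mu)<\lambda'$. The same comparison of sampling with and without replacement gives $\delta_0\le\delta'$. In particular, $T>0$.

Multiply the finite times in $\mu$ by an independent uniform variable on $[1-\gamma,1]$. This makes $\rho$ Lipschitz, preserves $\rho(T)$, and increases $\Phi$ by a factor of at most $1/(1-\gamma)$. For small $\gamma$, we still have $\Phi<\lambda'$.

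By (S2),

$$\Phi-1+\delta_0=k\int_0^T\Delta\,|\rho'|\,dx.$$

The function $x\Delta(x)$ equals $1$ near zero and has derivative $(k-1)x\rho^{k-2}|\rho'|$. Hence

$$\ln\big(T\Delta(T)\big)=(k-1)\int_0^T\frac{\rho^{k-2}|\rho'|}\Delta\,dx.$$

The Cauchy–Schwarz inequality gives

$$(\Phi-1+\delta_0)\ln\big(T\Delta(T)\big)\ge k(k-1)\Big(\int_0^T\rho^{k/2-1}|\rho'|\Big)^2=\frac{4(k-1)}k\big(1-\sqrt{\delta_0}\big)^2.$$

Since $w$ is decreasing, (S2) also gives $\Phi\ge k(1-\rho(T))w(T)\ge(1-\delta_0)\Delta(T)$. Combining the two inequalities yields

$$T\ge\frac{1-\delta_0}\Phi\exp\left(\frac{4(k-1)}k\cdot\frac{(1-\sqrt{\delta_0})^2}{\Phi-1+\delta_0}\right).$$

The right side is strictly decreasing in $\Phi$ and in $\delta_0$. It therefore exceeds the bound in the proposition. ∎

### A.5 The number of policies

*Proof of Proposition 6.* For a fixed removal order, a task enters only the load of the first group that contains one of its witnesses. As in [2], the cost of the order is therefore $\sum_eb_em_e$, where $m_e$ is the number of witnesses of $e$ in that group.

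Place $k$ witnesses independently into $G$ ordered groups, all according to one distribution. We claim that the least possible value of $\mathbb E m_e$ is $\Gamma_G$. This is clear for $G=1$.

With $G+1$ groups, let $q$ be the probability of the first. That group contributes $kq$ in expectation. With probability $(1-q)^k$ it is empty, and the witnesses then lie independently in the other $G$ groups. The least value is thus

$$\min_{0\le q\le1}\big[kq+(1-q)^k\Gamma_G\big].$$

Since $\Gamma_G\ge1$, the minimum is attained at $(1-q)^{k-1}=1/\Gamma_G$, and it equals $\Gamma_{G+1}$.

Assigning all agents independently by the minimizing distribution gives expected cost $\Gamma_GB$ on every graph, so some grouping costs at most this much. On the complete graph, apply the claim to the empirical distribution of any ordered grouping. Because $1\le m_e\le k$, sampling without replacement changes its mean by at most $k^3/(2n)$, as in Lemma S5. ∎
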